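\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{\bf Nonparametric Regression on Manifolds by ReLU Networks of Size Logarithmic in the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation and estimation of $\beta$-H\"older functions on a $d$-dimensional manifold in $\RR^D$ by sparse ReLU networks with bounded weights. Existing constructions spend at least order $D$ weights on reading the input. We show that, for manifolds of bounded geometry, the number of weights needed for uniform accuracy $\eps$ is of exact order $\eps^{-d/(2\beta)}+\log D$ in the worst case. We also find the exact order under every depth constraint $L\gtrsim\log D$. At fixed accuracy the networks read only $O(\log\log D)$ input coordinates, and this cannot be improved in general. As a consequence, least squares over sparse networks has mean squared error $O(n^{-2\beta/(2\beta+d)}+(\log D)^2/n)$, with a constant free of $D$. This improves the bound $(n^{-2\beta/(2\beta+d)}+D/n)\log^3n$ of Chen, Jiang, Liao and Zhao, and is minimax optimal even when $D$ is exponential in a power of $n$.
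\end{abstract}

\section{Introduction}

Neural networks are routinely trained on images, audio recordings and genomic profiles, where a single input has tens of thousands of coordinates or more. Classical theory does not explain why this works. The minimax risk for a $\beta$-smooth function on $[0,1]^D$ is of order $n^{-2\beta/(2\beta+D)}$ \cite{Stone}, which hardly decays when $D$ is large.

A common explanation is that the data lie on a manifold of dimension $d\ll D$. Chen, Jiang, Liao and Zhao \cite{CJLZ} proved that ReLU networks then achieve a rate with $d$ in the exponent. The ambient dimension still enters their theory linearly. Their networks have at least order $D\log D$ weights, and their risk bound contains the term $(D/n)\log^3n$. For color images of resolution $224\times224$ we have $D=150528$, and the bound says nothing until the sample size is well above that number.

The linear term may look unavoidable, because the function can depend on every coordinate and one inner product already costs $D$ weights. However, the coordinates of a point on a low-dimensional manifold are highly redundant. This paper determines how much of that redundancy a network can exploit.

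\subsection{Summary of main results}

We observe $y_i=f_0(x_i)+\xi_i$ for $i=1,\dots,n$. The $x_i$ are i.i.d.\ from an arbitrary distribution $\mathcal D_x$ on an unknown $d$-dimensional manifold $\cM\subset[-B,B]^D$, the noise is sub-Gaussian, and $f_0$ is H\"older of order $\beta=s+\alpha$, with $s\ge1$ an integer and $\alpha\in(0,1]$.

A ReLU network of depth $L$ computes
\[
f(x)=W_L\ReLU(W_{L-1}\cdots\ReLU(W_1x+b_1)\cdots+b_{L-1})+b_L .
\]
Its \emph{size} is the number of nonzero entries of the $W_l$ and $b_l$, including the first layer. Let $\cF(R,\kappa,L,K)$ be the class of networks of depth at most $L$ and size at most $K$, with parameters in $[-\kappa,\kappa]$ and $\|f\|_\infty\le R$. This is the class of \cite{CJLZ} without the width parameter; the hidden widths can always be taken to be at most $K$. The estimator is also that of \cite{CJLZ}:
\begin{equation}\label{eq:erm}
\hat f_n\in\operatorname*{argmin}_{f\in\cF(R,\kappa,L,K)}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .
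\end{equation}

We assume that the charts of $\cM$ have bounded derivatives up to an order $\rho>\beta-d/4$. When $\beta<2+d/4$, bounds on the reach and the volume suffice. No sparsity or incoherence is assumed. The results compare with \cite[Theorems 1 and 2]{CJLZ} as follows, where $N=\eps^{-d/\beta}$.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
 & \cite{CJLZ} & This paper\\
\hline
Depth & $\log(D/\eps)$ & any $L\gtrsim\log D$\\
Size & $N\log\frac1\eps+D\log\frac D\eps$ & $\sqrt N+\frac{N}{L\log(2+N/L^2)}+\log D$\\
Coordinates read (fixed $\eps$) & $D$ & $\log\log D$\\
Mean squared error & $\big(n^{-\frac{2\beta}{2\beta+d}}+\frac Dn\big)\log^3n$ & $n^{-\frac{2\beta}{2\beta+d}}+\frac{(\log D)^2}{n}$\\
\hline
\end{tabular}
\end{center}
We also prove three lower bounds. The size is optimal up to a constant factor, jointly in $\eps$, $L$ and $D$. The order $\log\log D$ is optimal when $d>2\rho$. Finally, the size bound is false when $\rho<\beta-d/4$.

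\subsection{Related Work}

Rates governed by an intrinsic dimension were obtained for ReLU networks in \cite{CJLZ,SH19,NI,KLR}, with additional logarithmic factors. Jiao, Shen, Lin and Huang \cite{JSLH} tracked the role of $D$ and obtained a prefactor linear in $D$ for exact manifolds. Nagler and Langer \cite{NL} proved the rate $(\log n/n)^{2\beta/(2\beta+d)}$ for sets of Minkowski dimension $d$, with constants depending on $D$. Their sets are more general than ours.

On the cube, the use of depth to reduce size goes back to Yarotsky \cite{Yar} and was developed in \cite{SYZ22,Siegel}. Ou and B\"olcskei \cite{OB} removed the logarithms from the regression rate for univariate Lipschitz functions. Nagler \cite{Nagler} did so for all H\"older classes on cubes, and raised the question of low-dimensional domains. We use his approximation theorem as a black box, and the sharp dependence of our upper bounds on $\eps$ and $n$ rests on it. Our contribution is to pass from $\RR^D$ to the cube at the optimal cost, and to prove the lower bounds.

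Earlier constructions make that passage through tangent projections \cite{CJLZ} or Johnson--Lindenstrauss maps \cite{BW,SYZ20,KWI}, both of which read every coordinate. Coordinate projections serve as local charts for a fixed manifold in \cite{BGKP}, without bounds uniform in $D$. We are not aware of an earlier size bound sublinear in $D$ for general manifolds.

Several of our tools are borrowed. Inner products are estimated by length-squared sampling \cite{FKV,CHW}, and the estimates are combined by medians of means (see \cite{LM}). Trading weight magnitude for depth is standard \cite{EPGB}. The statistical argument follows \cite{SH20,CJLZ}. Two steps are specific to this paper. First, the sampling error is treated as a small smooth function on the manifold, which a subnetwork stores and subtracts. Second, a chaining argument shows that $O(\log\log D)$ independent samples give a correct majority at every point.

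\subsection{Roadmap and Notations}

Section~\ref{sec:pre} introduces the geometric setting and Section~\ref{sec:main} states the results. Sections~\ref{sec:approx} and~\ref{sec:stat} prove the approximation and estimation theorems. The appendices contain the proofs of three lemmas and of the lower bounds.

We write $Q=[0,1]^d$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|g\|_{C^\rho}=\max_{|k|\le\rho}\sup_t\|\partial^kg(t)\|$. The nearest point projection onto a box $I$ is $\clip_I$. The constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, never depend on $D$, $\eps$, $L$, $K$ or $n$. We take $B\ge1$ and $D\ge16$; the latter can be arranged by appending zero coordinates.

\section{Preliminaries}\label{sec:pre}

We collect the geometric constants in a single number $\Lambda$.

\begin{definition}[Regular Atlas]\label{def:atlas}
Let $\rho\ge2$ be an integer and $\Lambda\ge1$. A \emph{$(\rho,\Lambda)$-atlas} of $\cM$ consists of a radius $r\in[1/\Lambda,1]$ and at most $\Lambda$ triples $(c_i,\phi_i,\Psi_i)$. Here $c_i\in\cM$, the map $\phi_i:\RR^D\to\RR^d$ is affine with linear part $\Phi_i$, and $\Psi_i:Q\to\cM$ is a $C^\rho$ map with $\phi_i\circ\Psi_i=\mathrm{id}$. We require that
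\begin{enumerate}
\item every $x\in\cM$ is within distance $r/8$ of some $c_i$, and $\{x\in\cM:\|x-c_i\|\le r\}\subset\Psi_i(Q)$;
\item $\|\Phi_i\|_F\le\Lambda$, and $\|\partial^k\Psi_i\|\le\Lambda$ on $Q$ for $1\le|k|\le\rho$.
\end{enumerate}
The atlas is \emph{tangent} if each $\phi_i$ is the orthogonal projection onto the tangent space $T_{c_i}\cM$, up to scaling and translation.
\end{definition}

These conditions are invariant under rotations of $\RR^D$, so they single out no coordinates. Recall that the \emph{reach} of $\cM$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\cM$ has a unique nearest point in $\cM$.

\begin{lemma}\label{lem:reach}
A compact smooth $d$-dimensional submanifold without boundary, of reach at least $\tau$ and volume at most $V$, has a tangent $(2,\Lambda)$-atlas with $\Lambda$ depending only on $d,\tau,V$. Its maps $\Psi_i$ are smooth, so for each $\rho$ it is a $(\rho,\Lambda_\rho)$-atlas for some finite $\Lambda_\rho$.
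\end{lemma}

The proof is standard and is given in Appendix~\ref{app:reach}.

\begin{definition}[H\"older Functions]
For $\gamma>0$ put $j=\lceil\gamma\rceil-1$. The ball $\cH^\gamma(Q)$ consists of the functions whose derivatives of order at most $j$ are bounded by $1$, and whose derivatives of order $j$ are $(\gamma-j)$-H\"older with constant $1$ for the $\ell_\infty$ distance. We write $f\in\cH^\beta(\cM)$ if $f\circ\Psi_i\in\cH^\beta(Q)$ for every $i$.
\end{definition}

For the charts of Lemma~\ref{lem:reach}, the class $\cH^{s,\alpha}(\cM)$ of \cite{CJLZ} is contained in a constant multiple of $\cH^\beta(\cM)$.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{as:M}
The compact $d$-dimensional manifold $\cM\subset[-B,B]^D$ has a $(\rho,\Lambda)$-atlas with $\rho>\beta-d/4$.
\end{assumption}

\begin{assumption}\label{as:f}
$f_0\in\cH^\beta(\cM)$, where $\beta=s+\alpha>1$.
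\end{assumption}

\begin{assumption}\label{as:noise}
The $\xi_i$ are i.i.d., independent of the $x_i$, and $\EE e^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$ and some $\sigma>0$.
\end{assumption}

By Lemma~\ref{lem:reach}, every manifold in \cite{CJLZ} satisfies Assumption~\ref{as:M} for some $\Lambda$. The constants in \cite{CJLZ} involve derivatives of the coordinate systems up to order $s$. We can take $\rho=2$ if $\beta<2+d/4$, $\rho=\max\{2,s\}$ if $d\ge5$, and $\rho=s+1$ in all cases.

\subsection{Universal Approximation Theory}

For $N,L\ge1$ define
\[
S(N,L)=\sqrt N+\frac{N}{L\log(2+N/L^2)} .
\]
Assumption~\ref{as:M} allows us to fix an exponent $a$ with
\begin{equation}\label{eq:a}
2\max\{0,\,1-\rho/\beta\}<a<\frac d{2\beta}.
\end{equation}

\begin{theorem}\label{thm:approx}
Suppose Assumption~\ref{as:M} holds and $\beta>1$. There are constants $C_1,C_2,C_3$, depending only on $d,\beta,\rho,\Lambda,B,a$, with the following property. For every $\eps\in(0,1]$, $L\ge C_1\log D$ and $f\in\cH^\beta(\cM)$, there is a ReLU network $\tilde f$ with $\sup_{\cM}|\tilde f-f|\le\eps$ such that
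\begin{enumerate}
\item its depth is at most $L$, its parameters lie in $[-1,1]$, and its size is at most
\[
C_2\big(S(\eps^{-d/\beta},L)+\log D\big);
\]
\item it reads at most $C_3\,\eps^{-a}\log\log D$ input coordinates, and these do not depend on $f$.
\end{enumerate}
\end{theorem}

Without a depth constraint the size is $O(\eps^{-d/(2\beta)}+\log D)$. If $\rho\ge\beta$, the exponent $a$ can be arbitrarily small. The network has three parts:
\begin{itemize}
\item a \emph{chart selection sub-network}, which estimates the distance from the input to each center;
\item a \emph{coordinate recovery sub-network}, which computes $\phi_i(x)$ from a few entries of $x$;
\item an \emph{output sub-network}, which approximates $f\circ\Psi_i$ and combines the charts.
\end{itemize}

The next theorem shows in what sense Theorem~\ref{thm:approx} is sharp. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
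Fix $d\ge1$, $\beta>1$, an integer $\rho\ge2$ and $\kappa\ge1$. There are positive constants $c,D_0,\Lambda,B,\tau$ such that the following hold. Each manifold below is smooth, closed and connected, lies in $[-B,B]^D$, has reach at least $\tau$, and has a tangent $(\rho,\Lambda)$-atlas.
\begin{enumerate}
\item For every $D\ge D_0$ there is $\cM$ with this property. If $\eps\le c$, $L\ge\log D$, and every $f\in\cH^\beta(\cM)$ is within uniform distance $\eps$ of a network in $\cF(\infty,\kappa,L,K)$, then
\[
K\ge c\big(S(\eps^{-d/\beta},L)+\log D\big).
\]
\item Let $d>2\rho$. For every $D\ge D_0$ there are $\cM$ and $f\in\cH^\beta(\cM)$ such that every function of at most $c\log\log D$ coordinates has uniform distance at least $c$ from $f$.
\item For every $\eps\le c$ there are $D=O(\eps^{-4})$, $\cM$ and $f\in\cH^\beta(\cM)$ such that every network with parameters in $[-\kappa,\kappa]$ and uniform error at most $\eps$ has size at least $c\,\eps^{-d/(2(\rho+d/4))}$.
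\end{enumerate}
\end{theorem}

Part 3 shows that the size bound of Theorem~\ref{thm:approx} fails when $\rho<\beta-d/4$.

\subsection{Statistical Estimation Theory}

\begin{theorem}\label{thm:stat}
Suppose Assumptions~\ref{as:M}--\ref{as:noise} hold. There are constants $C_4,C_5,C_6$, depending only on $d,\beta,\rho,\Lambda,B$, with the following property. Let $n\ge2$ and
\[
L\ge C_4\log D,\qquad K=\Big\lceil C_5\Big(S\big(n^{\frac d{2\beta+d}},L\big)+\log D\Big)\Big\rceil,\qquad \kappa=1,\qquad \|f_0\|_\infty\le R\le1 .
\]
Then, for every distribution $\mathcal D_x$ on $\cM$, the estimator \eqref{eq:erm} satisfies
\[
\EE\int_\cM(\hat f_n-f_0)^2\,d\mathcal D_x\le C_6(1+\sigma^2)\left(n^{-\frac{2\beta}{2\beta+d}}+\frac{(\log D)^2}{n}\right).
\]
\end{theorem}

We add three remarks.
\begin{enumerate}
\item The network class depends on $\cM$ only through $d,D,\rho,\Lambda,B$. The estimator is not told which coordinates to read.
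\item The first term is the minimax rate under Gaussian noise, already on a flat piece of a known manifold \cite{Stone}. The bound is therefore optimal up to a constant whenever $\log D\lesssim n^{d/(4\beta+2d)}$.
\item Suppose $\beta\ge2+d/4$ and only the reach and volume are controlled. Then the proofs give size $O(S+D)$ and, at depth of order $\log D$, risk $O(n^{-2\beta/(2\beta+d)}+D(\log D)^2/n)$. See Section~\ref{sec:tradeoff}.
\end{enumerate}

\section{Proof of Approximation Theory}\label{sec:approx}

We begin with the result on the cube that we use.

\begin{proposition}[Theorem 3.1 in \cite{Nagler}]\label{prop:nagler}
For $\gamma>0$ there is $C=C(\gamma,d)$ such that, for all integers $W\ge2$ and $L'\ge1$, every $g\in\cH^\gamma(Q)$ is approximated uniformly on $Q$ within $C(W^2L'^2\log W)^{-\gamma/d}$ by a ReLU network of width at most $CW$, depth at most $CL'$ and parameters in $[-1,1]$.
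\end{proposition}

\begin{corollary}\label{cor:cube}
For $N,L\ge1$, every $g\in\cH^\gamma(Q)$ is approximated within $O(N^{-\gamma/d})$ by a network of depth $O(\min\{L,\sqrt N\})$, size $O(S(N,L))$ and parameters in $[-1,1]$.
\end{corollary}

\begin{proof}
Take $L'=\lceil\min\{L,\sqrt N\}\rceil$, $z=N/L'^2$ and $W=2+\lceil\sqrt{z/\log(2+z)}\rceil$. Then $W^2\log W\gtrsim z$ and $W^2L'\lesssim S(N,L)$.
\end{proof}

We use the usual operations on networks. Through the identity $y=\ReLU(y)-\ReLU(-y)$, networks can be composed without multiplying their parameters, and the size of the composition is at most four times the sum of the sizes. Carrying a scalar through one layer costs $O(1)$ weights. Clipping a scalar also costs $O(1)$ weights. A sorting network computes the maximum or the median of $m$ numbers with depth $O(m)$, size $O(m^2)$ and bounded parameters.

Dividing $\eps$ and $L$ by constants increases $S(\eps^{-d/\beta},L)$ by at most a constant factor. It is therefore enough to take $\eps$ below a small constant and $L\ge\log D$, and to obtain error $O(\eps)$ with depth $O(L)$. Put $N=\eps^{-d/\beta}$. The construction has five steps.

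\medskip
\noindent\textbf{Step 1. Sampling coordinates.} We replace dense linear maps by sparse random ones.

\begin{lemma}\label{lem:sample}
For every matrix $\Phi$ with $D$ columns and every integer $b\ge1$, there is a random matrix $A$, taking finitely many values and having at most $b$ nonzero entries per row, such that
\[
\EE\|(A-\Phi)u\|^2\le\|\Phi\|_F^2\|u\|^2/b\qquad\text{for all }u\in\RR^D .
\]
In particular, $\EE\|A-\Phi\|_F^2\le D\|\Phi\|_F^2$.
\end{lemma}

\begin{proof}
For a nonzero row $v$, draw $j$ with probability $v_j^2/\|v\|^2$ and form the vector $\|v\|^2e_j/v_j$. Its inner product with $u$ has mean $\langle v,u\rangle$ and second moment at most $\|v\|^2\|u\|^2$. Average $b$ independent copies, and sum the variances over the rows.
\end{proof}

Lemma~\ref{lem:sample} controls one point at a time, and a given sample may be badly wrong on part of $\cM$. The next lemma shows that very few samples suffice for a majority to be right everywhere. An $h$-net of a metric space is a subset within distance $h$ of every point.

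\begin{lemma}\label{lem:majority}
Given $C_0\ge1$, $\eta\in(0,1]$ and $d$, there are $\eps_0,C>0$ with the following property. Let $T$ be a metric space having an $h$-net of at most $C_0h^{-d}$ points for each $h\in(0,1]$. Let $\eps\le\eps_0$. Let $Z$ be a random map from $T$ to a Euclidean space which is $Y$-Lipschitz for a random $Y\ge0$. Suppose that for all $t,t'\in T$,
\[
\PP(\|Z(t)\|>\eps)\le\eps^\eta,\qquad \EE\|Z(t)-Z(t')\|^2\le C_0\dist(t,t')^2,\qquad \EE Y^2\le C_0D .
\]
Then for some odd $m\le C\log\log D$, independent copies $(Z_k,Y_k)_{k\le m}$ satisfy both of the following with positive probability:
\begin{enumerate}
\item $Y_k\le CD$ for every $k$;
\item for every $t\in T$, more than half of the indices $k$ satisfy $\|Z_k(t)\|\le3\eps$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:majority}. Below, $m$ denotes a number of order $\log\log D$ supplied by this lemma.

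\medskip
\noindent\textbf{Step 2. Chart selection.} Let $u_{ij}$ be the unit vector pointing from $c_i$ to $c_j$, with $u_{ij}=0$ if $c_i=c_j$. Put $d_i(x)=\max_j\langle u_{ij},x-c_i\rangle$. For $x\in\cM$, choosing $c_j$ within $r/8$ of $x$ gives the first inequality in
\begin{equation}\label{eq:di}
\|x-c_i\|-r/4\le d_i(x)\le\|x-c_i\| ,
\end{equation}
and the second is Cauchy--Schwarz.

Fix $i,j$ and a small constant $\eps_1\le1/24$. Let $w$ be the random vector that Lemma~\ref{lem:sample} gives for $u_{ij}$ with $b=\lceil\eps_1^{-3}\rceil$. Set
\[
Z(x)=\Big\langle w-u_{ij},\ \frac{x-c_i}{\max\{r,\|x-c_i\|\}}\Big\rangle,\qquad Y=\|w-u_{ij}\|/r .
\]
The second factor in the inner product has norm at most $1$ and is $(1/r)$-Lipschitz in $x$. Also, $\cM$ is a union of at most $\Lambda$ images of $Q$ under $d\Lambda$-Lipschitz maps. By Chebyshev's inequality, the hypotheses of Lemma~\ref{lem:majority} hold on $T=\cM$ at accuracy $\eps_1$, with $\eta=1$ and with $C_0$ independent of $\eps_1$. We may thus take $\eps_1\le\eps_0$.

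The lemma yields vectors $w_1,\dots,w_m$, each with $O(1)$ nonzero entries and norm $O(D)$. For every $x\in\cM$, the median of the numbers $\langle w_k,x-c_i\rangle$ is within $\frac18\max\{r,\|x-c_i\|\}$ of $\langle u_{ij},x-c_i\rangle$. Let $\hat d_i(x)$ be the maximum of these medians over $j$. By \eqref{eq:di}, $\hat d_i(x)\le r/4$ if $\|x-c_i\|\le r/8$, and $\hat d_i(x)\ge r/2$ if $\|x-c_i\|>r$. Hence the nonnegative penalty $p_i=\frac8r\ReLU(\hat d_i-\frac r4)$ satisfies, on $\cM$,
\begin{equation}\label{eq:penalty}
p_i(x)=0\ \text{ if }\|x-c_i\|\le r/8,\qquad p_i(x)\ge2\ \text{ if }\|x-c_i\|>r .
\end{equation}
The penalties together have size $O(m^2)$ and depth $O(m)$, and they read $O(m)$ coordinates.

\medskip
\noindent\textbf{Step 3. Coordinate recovery.} Fix a chart and drop its index. Plain sampling would need $\eps^{-2}$ coordinates to estimate $\phi(x)$ within $\eps$, which can exceed our budget. We use only $b=\lceil\eps^{-a}\rceil$ per row and correct the resulting error.

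Let $A$ be given by Lemma~\ref{lem:sample} for $\Phi$ and this $b$. For $x=\Psi(t)$,
\begin{equation}\label{eq:y}
y(x):=\phi(c)+A(x-c)=t+\Delta(t),\qquad\text{where }\ \Delta(t)=(A-\Phi)(\Psi(t)-c).
\end{equation}
By Lemma~\ref{lem:sample} and Definition~\ref{def:atlas}, $\EE\|\partial^k\Delta(t)\|^2\le C/b$ for all $|k|\le\rho$ and $t\in Q$. The derivatives of $\Delta$ need not be uniformly small. The next lemma, proved in Appendix~\ref{app:truncate}, removes the large part.

\begin{lemma}\label{lem:truncate}
Let $\Delta:Q\to\RR^d$ be a random $C^\rho$ map with $\EE\|\partial^k\Delta(t)\|^2\le v$ for all $|k|\le\rho$ and $t\in Q$. For $\eps\in(0,\frac12]$ and $\delta\in(0,1]$ there is a smooth map $\tilde\Delta$, determined by $\Delta$, such that $\|\tilde\Delta\|_{C^\rho}\le C\delta\log(1/\eps)$ always, and
\[
\PP\big(\|\Delta(t)-\tilde\Delta(t)\|>\eps\big)\le Cv\delta^{-2}\log(1/\eps)\qquad\text{for every }t\in Q .
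\]
Here $C$ depends only on $d$ and $\rho$.
\end{lemma}

By \eqref{eq:a} we can choose $\theta$ with $\max\{0,1-\rho/\beta\}<\theta<\min\{1,a/2\}$. Put $\eta=\min\{1,(a-2\theta)/4\}$ and $\delta=\eps^{\theta+\eta}$, so that $b\delta^2\ge\eps^{-2\eta}$. For small $\eps$, Lemma~\ref{lem:truncate} gives
\begin{equation}\label{eq:tilde}
\|\tilde\Delta\|_{C^\rho}\le\eps^\theta/d,\qquad \PP\big(\|\Delta(t)-\tilde\Delta(t)\|>\eps\big)\le\eps^\eta .
\end{equation}
In particular, $\tilde\Delta$ is $\eps^\theta$-Lipschitz. Together with Lemma~\ref{lem:sample}, this shows that Lemma~\ref{lem:majority} applies on $T=Q$ to $Z=\Delta-\tilde\Delta$ and $Y=1+d\Lambda\|A-\Phi\|_F$. We fix realizations $A_1,\dots,A_m$, with associated maps $y_k,\Delta_k,\tilde\Delta_k$, such that $\|A_k\|_F=O(D)$ and, for every $t\in Q$,
\begin{equation}\label{eq:good}
\|\Delta_k(t)-\tilde\Delta_k(t)\|\le3\eps\quad\text{for more than half of the indices }k .
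\end{equation}

By \eqref{eq:tilde}, the components of $\eps^{-\theta}\tilde\Delta_k$ lie in $\cH^\rho(Q)$. Put $N'=\eps^{-(1-\theta)d/\rho}$. Corollary~\ref{cor:cube} gives networks $\hat\Delta_k$ of size $O(S(N',L))$ and depth $O(\min\{L,\sqrt{N'}\})$ with $\sup_Q\|\hat\Delta_k-\tilde\Delta_k\|\le C\eps$. We solve \eqref{eq:y} for $t$ by the iteration
\[
t_k^0=0,\qquad t_k^{j+1}=\clip_Q\big(y_k(x)-\hat\Delta_k(t_k^j)\big).
\]
Let $x=\Psi(t)$, and let $k$ be one of the indices in \eqref{eq:good}. Since $\clip_Q$ is $1$-Lipschitz and fixes $t$,
\[
\|t_k^{j+1}-t\|\le\|\Delta_k(t)-\hat\Delta_k(t_k^j)\|\le3\eps+\eps^\theta\|t_k^j-t\|+C\eps .
\]
After $\lceil1/\theta\rceil$ iterations, a constant number, the error is $O(\eps)$. Let $\hat\phi(x)\in Q$ be the coordinatewise median over $k$ of the final iterates. By \eqref{eq:good},
\begin{equation}\label{eq:recover}
\|\hat\phi(\Psi(t))-t\|\le C\eps\qquad\text{for every }t\in Q .
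\end{equation}
The network $\hat\phi$ has size $O(m(b+S(N',L))+m^2)$ and depth $O(\min\{L,\sqrt{N'}\}+m)$. It reads at most $dbm$ coordinates.

\medskip
\noindent\textbf{Step 4. Estimating the total error.} By Corollary~\ref{cor:cube} there are networks $g_i$ of size $O(S(N,L))$ with $\sup_Q|g_i-f\circ\Psi_i|\le C\eps$. Define
\[
\tilde f=\max_i\Big\{\clip_{[-1,1]}\circ g_i\circ\hat\phi_i-p_i\Big\}.
\]
Let $x\in\cM$. If $\|x-c_i\|\le r$, then $x\in\Psi_i(Q)$. Since $\beta>1$, the function $f\circ\Psi_i$ is Lipschitz, and \eqref{eq:recover} shows that the $i$-th term equals $f(x)-p_i(x)+O(\eps)$. If $\|x-c_i\|>r$, the $i$-th term is at most $-1\le f(x)$ by \eqref{eq:penalty}. So every term is at most $f(x)+C\eps$. Some center is within $r/8$ of $x$, and its penalty vanishes. Therefore $|\tilde f(x)-f(x)|\le C\eps$.

The network reads $O(bm)=O(\eps^{-a}\log\log D)$ coordinates. They were chosen in Steps 2 and 3 without reference to $f$.

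\medskip
\noindent\textbf{Step 5. Size and range of the parameters.} The choices of $\theta$ and $a$ give a constant $\mu\in(0,1)$ with $N'\le N^{1-\mu}$ and $b\lesssim N^{(1-\mu)/2}$. After padding parallel branches to equal depth, $\tilde f$ has depth $L_1\lesssim\min\{L,\sqrt N\}+m$ and size
\[
O\big(S(N,L)+m(b+S(N',L))+m^2\big).
\]
We have
\[
b+S(N',L)\lesssim N^{(1-\mu)/2}+N^{1-\mu}/L\lesssim N^{-\mu/2}\log(2+N)\,S(N,L).
\]
If $m\le N^{\mu/4}$, the middle term of the size is therefore $O(S(N,L))$. Otherwise $N<m^{4/\mu}$, and that term is $O(mN)$, which is at most a fixed power of $\log\log D$ up to a constant. In both cases the size is $O(S(N,L)+\log D)$.

The parameters of the first layer are $O(D^2)$, because $\|c_i\|\le B\sqrt D$. All other parameters are $O(1)$. Let $\kappa_l\ge1$ be these bounds, layer by layer. Replace $W_l$ by $W_l/\kappa_l$ and $b_l$ by $b_l/(\kappa_1\cdots\kappa_l)$. By homogeneity of ReLU, the new network computes $h=\tilde f/\Pi$ with $\Pi=\prod_l\kappa_l$, and its parameters lie in $[-1,1]$.

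To restore the factor $\Pi$, form two copies each of $\ReLU(h)$ and $\ReLU(-h)$. A layer with eight unit weights doubles these four numbers. After $j=\lceil\log_2\Pi\rceil$ such layers, output weights $\pm\Pi2^{-j}$ give $\tilde f$. Since $j\lesssim\log D+L_1$, this adds $O(L)$ layers and $O(\log D+\sqrt N)$ weights. Theorem~\ref{thm:approx} is proved.\qed

\section{Proof of the Statistical Estimation Theory}\label{sec:stat}

Write $\cF=\cF(R,1,L,K)$ and $\hat g=\hat f_n-f_0$. Let $\|\cdot\|_2$ be the norm of $L_2(\mathcal D_x)$, and let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. As in \cite{CJLZ}, we split the risk as
\[
\EE\|\hat g\|_2^2=T_1+T_2,\qquad T_1=2\,\EE\|\hat g\|_n^2,\qquad T_2=\EE\big[\|\hat g\|_2^2-2\|\hat g\|_n^2\big].
\]
Let $\{g_j\}$ be a smallest $(1/n)$-net of $\cF-f_0$ in the uniform norm on $\cM$, and let $H$ be the logarithm of its cardinality. All functions in $\cF-f_0$ are bounded by $2$. We use twice the following consequence of Jensen's inequality: if $\lambda>0$ and $\EE e^{\lambda U_j}\le1$ for all $j$, then $\EE\max_jU_j\le H/\lambda$.

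\subsection{Bias Characterization}

\begin{lemma}\label{lem:T1}
$T_1\le4\inf_{f\in\cF}\|f-f_0\|_2^2+16\sigma^2H/n+8(1+\sigma)/n$.
\end{lemma}

\begin{proof}
Comparing the empirical risk of $\hat f_n$ with that of a fixed $f\in\cF$ and taking expectations gives
\[
\tfrac12\EE\|\hat g\|_n^2\le\|f-f_0\|_2^2+\EE\big[2\langle\xi,\hat g\rangle_n-\tfrac12\|\hat g\|_n^2\big].
\]
Replacing $\hat g$ by a nearest $g_j$ changes the last expectation by at most $2(\sigma+1)/n$. Conditioning on the design and using Assumption~\ref{as:noise}, the variables $U_j=2\langle\xi,g_j\rangle_n-\frac12\|g_j\|_n^2$ satisfy $\EE e^{nU_j/(4\sigma^2)}\le1$. Hence $\EE\max_jU_j\le4\sigma^2H/n$.
\end{proof}

\subsection{Variance Characterization}

\begin{lemma}\label{lem:T2}
$T_2\le(8H+12)/n$.
\end{lemma}

\begin{proof}
Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\EE e^{-g_j(x_1)^2/4}\le e^{-\|g_j\|_2^2/8}$. So $U_j=\|g_j\|_2^2-2\|g_j\|_n^2$ satisfies $\EE e^{nU_j/8}\le1$. Passing from $\hat g$ to a nearest $g_j$ costs at most $12/n$.
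\end{proof}

\subsection{Covering Number of Neural Networks}

The function $u\mapsto u\log(2+K/u)$ is increasing. Let $\Gamma=\Gamma(K,L)$ be its value at $u=\min\{K,L\}$. Then
\begin{equation}\label{eq:Gamma}
\log(2+K)\le\Gamma=\min\{K\log3,\ L\log(2+K/L)\}.
\end{equation}

\begin{lemma}\label{lem:cover}
For $\kappa\ge1$ and $\delta\in(0,1]$, every subset of $\cF(\infty,\kappa,L,K)$ has a $\delta$-net, in the uniform norm on $[-B,B]^D$, of log-cardinality at most $CK(\Gamma+\log(D/\delta))$. Here $C$ depends only on $\kappa$ and $B$.
\end{lemma}

\begin{proof}
A neuron with no nonzero incoming weight or bias outputs zero and can be deleted. If a whole layer is zero, it can be deleted together with all earlier layers. Apart from the zero function, we may thus assume that there are at most $K$ neurons and $L'\le\min\{K,L\}$ layers, and that layer $l$ has $K_l\ge1$ nonzero parameters. The number of possible layer sizes and sparsity patterns is at most $\exp(CK\log(KD))$.

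Fix a pattern. Layer $l$ is $\kappa K_l$-Lipschitz in the $\ell_\infty$ norm, and its outputs are bounded by $B\prod_{j\le l}\kappa K_j$. Changing one parameter by $h$ therefore changes the output by at most
\[
hB\prod_{l\le L'}\kappa K_l\le hB(\kappa K/L')^{L'}\le hBe^{C\Gamma},
\]
where we used the inequality of arithmetic and geometric means. Rounding the parameters to a grid of spacing $\delta/(2KBe^{C\Gamma})$ gives a cover by balls of radius $\delta/2$. Picking one element of the subset in each ball that meets it gives a $\delta$-net. The count follows from $\log K\le\Gamma$.
\end{proof}

\subsection{Bias-Variance Trade-off}\label{sec:tradeoff}

Put $\eps=n^{-\beta/(2\beta+d)}$ and $N=\eps^{-d/\beta}=n\eps^2$. Apply Theorem~\ref{thm:approx} at depth $L/2$, with any fixed $a$ in \eqref{eq:a}, and clip the output to $[-R,R]$. For large enough $C_4$ and $C_5\ge1$, this gives $f\in\cF$ with $\|f-f_0\|_2\le\eps$.

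Since $K\ge\sqrt N$, \eqref{eq:Gamma} gives $\log n\lesssim\Gamma$. Lemma~\ref{lem:cover} then yields $H\lesssim K(\Gamma+\log D)$. There are two cases.
\begin{itemize}
\item If $L\ge\sqrt N$, then $K\lesssim\sqrt N+\log D$ and $\Gamma\lesssim K$. So $H\lesssim N+(\log D)^2$.
\item If $L<\sqrt N$, put $z=N/L^2>1$. As $\log D\lesssim L$ and $\sqrt z\lesssim z/\log(2+z)$, we have $K\lesssim Lz/\log(2+z)$. Hence $\Gamma+\log D\lesssim L\log(2+z)$, and $H\lesssim L^2z=N$.
\end{itemize}
By Lemmas~\ref{lem:T1} and~\ref{lem:T2},
\[
\EE\|\hat g\|_2^2\lesssim\eps^2+(1+\sigma^2)\frac{N+(\log D)^2}{n},
\]
which proves Theorem~\ref{thm:stat}.\qed

\medskip
For the third remark after Theorem~\ref{thm:stat}, skip Step 3 and use $\phi_i$ itself in place of $\hat\phi_i$. Only the atlas of Lemma~\ref{lem:reach} is then needed, and the size is $K\asymp S(N,L)+D$. Take $L\asymp\log D$. If $D\le S(N,L)$, the bound on $H$ above is unchanged. Otherwise $K\lesssim D$ and $\Gamma\lesssim(\log D)^2$, so $H\lesssim D(\log D)^2$.

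\section{Conclusion}

For H\"older functions on a manifold of bounded geometry, the ambient dimension costs a bounded-weight ReLU network an additive $\log D$ weights, and no fewer in the worst case. Least squares over networks of this size attains the minimax rate for $D$ up to $\exp(n^{d/(4\beta+2d)})$. We have not shown that the term $(\log D)^2/n$ is necessary for this estimator, and the borderline case $\rho=\beta-d/4$ remains open. As in \cite{CJLZ}, the guarantee concerns a global minimizer of the empirical risk and does not address its computation.

\appendix

\section{Proofs of the Preliminary Results}

\subsection{Proof of Lemma~\ref{lem:reach}}\label{app:reach}

We use two known facts. By \cite[Theorem 4.18]{Fed}, a closed submanifold has reach at least $\tau$ if and only if
\begin{equation}\label{eq:federer}
\dist(y-x,T_x\cM)\le\|y-x\|^2/(2\tau)\qquad\text{for all }x,y\in\cM .
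\end{equation}
In that case, by \cite{BLW}, $\sin(\frac12\angle(T_x\cM,T_y\cM))\le\|x-y\|/(2\tau)$.

We may assume $\tau\le1$. Fix $c\in\cM$. Let $P(x)\in\RR^d$ be the projection of $x-c$ onto $T_c\cM$ in an orthonormal basis, and let $U=\{x\in\cM:\|x-c\|<\tau/4\}$. For $x\in U$ we have $\sin\angle(T_x\cM,T_c\cM)\le1/4$. So projection onto $T_c\cM$ shrinks vectors of $T_x\cM$ by at most a factor $2$, and
\begin{equation}\label{eq:normal}
\dist(v,T_x\cM)\ge\|v\|/2\qquad\text{for }v\perp T_c\cM .
\end{equation}
Thus $P$ is a local diffeomorphism on $U$. It is injective there, because $P(x)=P(y)$ with $x\ne y$ would give $\|x-y\|\ge\tau$ by \eqref{eq:federer} and \eqref{eq:normal}.

By \eqref{eq:federer}, $\|P(x)\|\ge\frac78\|x-c\|$ on $U$. Hence $P(U)$ is both open and relatively closed in the open ball of radius $\tau/8$, and so contains that ball. On the ball, $g=(P|_U)^{-1}$ is smooth and $2$-Lipschitz. For a unit vector $v$, the second derivative $\partial_v^2g$ is orthogonal to $T_c\cM$. By \eqref{eq:federer} and Taylor expansion, it is within $\|\partial_vg\|^2/\tau\le4/\tau$ of $T_g\cM$. So $\|\partial_v^2g\|\le8/\tau$ by \eqref{eq:normal}, and mixed derivatives are bounded by polarization.

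Put $\ell=\tau/(8\sqrt d)$, $o=(\frac12,\dots,\frac12)$, $\phi=P/\ell+o$, $\Psi(t)=g(\ell(t-o))$ and $r=\ell/2$. Then $\Psi(Q)$ contains all points of $\cM$ within $r$ of $c$. Take as centers a maximal $r/8$-separated subset of $\cM$. The open balls of radius $r/16$ around them are disjoint. The part of $\cM$ in each ball projects onto a set containing a $d$-dimensional ball of radius $r/32$. So there are at most $C(d)Vr^{-d}$ centers.\qed

\subsection{Proof of Lemma~\ref{lem:majority}}\label{app:majority}

Let $h_l=\eps^{2^{l+2}}$ for $0\le l\le l_*=\lceil\log_2\log_2D\rceil$, so that $h_l=h_{l-1}^2$. Let $T_l$ be an $h_l$-net with at most $C_0h_l^{-d}$ points. We subject each copy of $Z$ to the following tests.
\begin{itemize}
\item A test of level $0$ is a point $z\in T_0$. It is failed if $\|Z(z)\|>\eps$.
\item A test of level $l\ge1$ is a pair $(z,z')\in T_{l-1}\times T_l$ with $\dist(z,z')\le2h_{l-1}$. It is failed if $\|Z(z)-Z(z')\|>\sqrt{h_{l-1}}$.
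\end{itemize}
The failure probabilities are at most $\eps^\eta$ and $4C_0h_{l-1}$, respectively. For small $\eps_0$, a test of level $l\ge0$ is therefore failed with probability at most $\pi_l=h_l^{\eta/4}$. There are at most $C_0^2h_l^{-2d}$ tests of level $l$.

Let $\nu=8(2d+1)/\eta$, and let $m$ be the least odd integer greater than $4\nu(l_*+1)$. Put $u_l=\nu+em\sqrt{\pi_l}$. By the Chernoff bound, a given test of level $l$ is failed by at least $u_l$ of the $m$ copies with probability at most
\[
(em\pi_l/u_l)^{u_l}\le\pi_l^{\nu/2}=h_l^{2d+1}.
\]
The probability that this happens for some test is at most $C_0^2\sum_lh_l\le1/4$. By Markov's inequality, $\max_kY_k>2\sqrt{C_0mD}$ also has probability at most $1/4$. Suppose neither event occurs. Then $Y_k\le CD$ for all $k$.

Given $t\in T$, choose $z_l\in T_l$ within $h_l$ of $t$. The point $z_0$ and the pairs $(z_{l-1},z_l)$ are tests. For small $\eps_0$, the number of copies failing at least one of them is at most
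\[
\sum_{l\le l_*}u_l\le\nu(l_*+1)+em\sum_{l\ge0}\eps^{\eta2^{l-1}}<m/2 .
\]
Since $h_{l_*}\le\eps^2/D$, each remaining copy satisfies
\[
\|Z_k(t)\|\le\eps+\sum_{l<l_*}\sqrt{h_l}+CDh_{l_*}\le\eps+2\eps^2+C\eps^2\le3\eps .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:truncate}}\label{app:truncate}

Let $P_z$ be the Taylor polynomial of $\Delta$ of degree $\rho-1$ at $z\in Q$. The integral form of the remainder and Minkowski's inequality give
\begin{equation}\label{eq:taylor}
\EE\|\Delta(t)-P_z(t)\|^2\le Cv\|t-z\|^{2\rho}\qquad(t\in Q).
\end{equation}
Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)^d$, whose integer translates sum to $1$. For $z\in2^{-l}\mathbb Z^d\cap Q$ put $\chi_{l,z}(t)=\chi(2^l(t-z))$. For each $l$ these functions sum to $1$ on $Q$. Let $\Delta_l=\sum_z\chi_{l,z}P_z$ and $l_*=\lceil\log_2(1/\eps)\rceil$. By \eqref{eq:taylor}, $\EE\|\Delta(t)-\Delta_{l_*}(t)\|^2\le Cv\eps^2$. Telescoping gives
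\begin{equation}\label{eq:multiscale}
\Delta_{l_*}=\sum_z\chi_{0,z}P_z+\sum_{l=1}^{l_*}\sum_{z,z'}\chi_{l,z}\,\chi_{l-1,z'}\,(P_z-P_{z'}).
\end{equation}
Each $t\in Q$ lies in the support of at most $4^d$ summands per level.

We claim that every summand $g$ satisfies $\EE\|g\|_{C^\rho}^2\le Cv$, with the norm taken over $Q$. At level $0$ this follows from the second moments of the coefficients of $P_z$. For a nonzero summand of level $l\ge1$, let $I=Q\cap(z+2^{-l}[-1,1]^d)$ and $P=P_z-P_{z'}$. The box $I$ contains the support of $g$ in $Q$ and has sides between $2^{-l}$ and $2^{1-l}$. Its points are within $C2^{-l}$ of both $z$ and $z'$. By \eqref{eq:taylor}, $\EE\,|I|^{-1}\int_I\|P\|^2\le Cv2^{-2l\rho}$. Equivalence of norms on polynomials of degree less than $\rho$, after rescaling $I$ to $Q$, gives
\[
\EE\sup_I\|\partial^kP\|^2\le Cv2^{-2l(\rho-|k|)}\qquad(|k|\le\rho).
\]
Derivatives of order $j$ of $\chi_{l,z}\chi_{l-1,z'}$ are $O(2^{lj})$, so the claim follows from the Leibniz rule.

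Let $\tilde\Delta$ be the sum of those summands in \eqref{eq:multiscale} with $\|g\|_{C^\rho}\le\delta$. By bounded overlap, $\|\tilde\Delta\|_{C^\rho}\le4^d(l_*+1)\delta$. If $\|\Delta(t)-\tilde\Delta(t)\|>\eps$, then either $\|\Delta(t)-\Delta_{l_*}(t)\|>\eps$, or one of at most $4^d(l_*+1)$ summands whose cutoff is nonzero at $t$ was discarded. By Chebyshev's inequality, these events have total probability at most $Cv+C(l_*+1)v\delta^{-2}$.\qed

\section{Proof of the Lower Bounds (Theorem~\ref{thm:lower})}\label{app:lower}

\subsection{A Family of Manifolds}

Fix a smooth closed connected hypersurface $\cM_0\subset\RR^{d+1}$ containing the two faces $[-1,1]^d\times\{\pm1\}$. We write its points as $(t,z)$ with $t\in\RR^d$. In Appendix~\ref{app:reach}, decrease $\tau$, halve $r$ and add centers. This gives a tangent atlas of $\cM_0$ whose centers form an $r/16$-net, and in which $\Psi_i(Q)$ has diameter at most $1/8$ and contains all points of $\cM_0$ within $2r$ of $c_i$. Fix a closed cube $\Omega\subset(-\frac12,\frac12)^d$ such that $\Omega\times\{1\}$ contains no center. Every chart meeting $\Omega\times\{1\}$ lies in the top face, and its map $\Psi_i$ is affine.

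Let $\iota:\RR^{d+1}\to\RR^D$ be a linear isometry. Call a smooth map $w:\RR^d\to\RR^D$ \emph{admissible} if it is supported in $\Omega$, its values are orthogonal to $\iota(\RR^d\times\{0\})$, and $\|w\|_{C^\rho}\le c_0$, where $c_0\le r/16$ is a small constant. Fix a smooth compactly supported cutoff $\omega:\RR^{d+1}\to[0,1]$ that equals $1$ on $\Omega\times\{1\}$ and vanishes on $\cM_0$ outside the top face. Define
\[
G(t,z)=\iota(t,z)+\omega(t,z)w(t),\qquad \cM=G(\cM_0).
\]

For small $c_0$, the derivative of $G$ is within $1/2$ of $\iota$ and its second derivative has norm at most $1$. So $G$ is bi-Lipschitz, and for $x,y\in\cM_0$,
\[
\dist\big(G(y)-G(x),T_{G(x)}\cM\big)\le\tfrac32\dist(y-x,T_x\cM_0)+\tfrac12\|y-x\|^2\le C\|G(y)-G(x)\|^2 .
\]
By \eqref{eq:federer}, the reach of $\cM$ is bounded below by a constant. Clearly $\cM\subset[-B,B]^D$ for a constant $B$.

The triples $(\iota c_i,\ \phi_i\circ\iota^\top,\ G\circ\Psi_i)$ form a tangent $(\rho,\Lambda)$-atlas of $\cM$ with a constant $\Lambda$. Indeed, $\phi_i\circ\iota^\top\circ G\circ\Psi_i=\mathrm{id}$ by the orthogonality condition, $G=\iota$ near each center in $\cM_0$, and condition 1 of Definition~\ref{def:atlas} holds because $\|G-\iota\|\le r/16$. Moreover, $f\in\cH^\beta(\cM)$ if and only if $f\circ G\in\cH^\beta(\cM_0)$.

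Below, $\zeta:\RR^d\to[0,1]$ is a fixed smooth function, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. For a given $q$, we put $u=q^{-1/2}(1,\dots,1)\in\RR^q$.

\subsection{Proof of Part 1}

Take $w=0$ and $q=\lfloor D/(d+1)\rfloor$, and let the columns of $\iota$ be copies of $u$ on disjoint blocks of coordinates. Then $\cM$ has $\ell_\infty$ diameter $O(D^{-1/2})$. A network with $K_l$ nonzero parameters in layer $l$ has $\ell_\infty$ Lipschitz constant at most $\prod_l\kappa K_l\le(2\kappa)^K$. Let $f\circ G$ be a fixed nonconstant function. Approximating $f$ within a small constant forces $(2\kappa)^K\gtrsim\sqrt D$. So $K\gtrsim\log D$ for large $D$.

Put $N=\eps^{-d/\beta}$. The cube $\Omega$ contains at least $cN$ disjoint balls of radius $C\eps^{1/\beta}$. On each, place a rescaled copy of $\zeta$ of height $5\eps$, viewed as a function on the top face. For large $C$, the sum over any subset of the balls lies in $\cH^\beta(\cM)$. Networks approximating these functions are $3\eps$-separated, so Lemma~\ref{lem:cover} gives
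\[
N\lesssim K\big(\Gamma+\log D+\log(1/\eps)\big).
\]
Since $\Gamma+\log D\lesssim K$, we get $N\lesssim K^2+K\log N$, and hence $K\gtrsim\sqrt N$. By \eqref{eq:Gamma} this gives $\log(1/\eps)\lesssim\Gamma$. As $\log D\le L$, we conclude that $N\lesssim KL\log(2+K/L)$. Either $K\ge N/L$ or $K/L\le N/L^2$. In both cases $K\gtrsim N/(L\log(2+N/L^2))$.\qed

\subsection{Proof of Part 2}

We bend the top face so that, for each small set of coordinates, some point of it agrees on that set with the point of the bottom face below it.

Since $d>2\rho$, we can choose $\lambda\in(1/d,1/(2\rho))$ and an integer $p\ge2$ with $\lambda d(1-1/p)>1$. Let $q_0$ be a large integer constant, $q_k=q_0^{p^k}$ and $r_k=q_k^{-\lambda}$. Let $m$ be the largest integer with $q_m\le D-d$, so that $m\gtrsim\log\log D$ for large $D$. Put $q=q_m$ and $\iota(t,z)=(t,zu,0)$. For each $k\le m$, split the $q$ middle coordinates into $q_k$ groups of equal size.

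Start with one ball of radius $r_0$ in $\Omega$, of level $0$. For $k=1,\dots,m$ and each ball of level $k-1$, place $q_k$ disjoint balls of radius $r_k$ inside the concentric ball of radius $r_{k-1}/2$. This is possible for large $q_0$, because $(r_{k-1}/r_k)^d=q_k^{\lambda d(1-1/p)}$. Label these $q_k$ balls by the $q_k$ groups of level $k$.

For a ball $E$ of level $k\ge1$ with center $t_E$, let $u_E$ be the restriction of $u$ to the coordinates that belong to the label of $E$ and to no label of an ancestor of $E$. Then $\|u_E\|\le q_k^{-1/2}$. Define, with values in the middle block,
\[
w(t)=-2\sum_{k=1}^m\ \sum_{E\text{ of level }k}\zeta\Big(\frac{t-t_E}{r_k}\Big)u_E .
\]
Balls of the same level are disjoint, so $\|w\|_{C^\rho}\le C\sum_{k\ge1}q_k^{\lambda\rho-1/2}\le c_0$ for large $q_0$. Thus $w$ is admissible.

Let $I$ be any set of at most $m$ coordinates. Descend through the levels, choosing at level $k$ the ball whose label contains the $k$-th middle coordinate of $I$, or any ball if there is no such coordinate. Let $t$ be the center of the last ball. At $t$, the bumps of the chosen balls equal $1$ and all others vanish. So $u+w(t)=-u$ on the union of the chosen labels, and $G(t,1)$ and $G(t,-1)$ agree on $I$. Define $f$ by $f(G(t,z))=c'z$, with $c'>0$ so small that $f\in\cH^\beta(\cM)$. Any function of the coordinates in $I$ has error at least $c'$ at one of these two points.\qed

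\subsection{Proof of Part 3}

Put
\[
h=\eps^{4/(4\rho+d)},\qquad K=\lfloor c_1h^{-d/2}\rfloor,\qquad q=\lceil h^{-d}\rceil,\qquad D=q+d,
\]
where $c_1$ is a small constant. Then $\eps\sqrt K\le\sqrt{c_1}\,h^\rho$ and $K\le q/2$. Since $h^{-d/2}=\eps^{-d/(2(\rho+d/4))}$, it suffices to rule out networks of size at most $K$.

Let $\iota(t,z)=(t_1u,t_2,\dots,t_d,z)$. Place $J\asymp h^{-d}$ disjoint balls of radius $h$ in $\Omega$, with centers $t^1,\dots,t^J$. Let $g_1,\dots,g_J$ be independent standard Gaussian vectors in $u^\perp\subset\RR^q$, and set
\[
w(t)=c_2h^\rho q^{-1/2}\sum_{j\le J}\zeta\Big(\frac{t-t^j}{h}\Big)g_j .
\]
For small $\eps$, all $\|g_j\|$ are at most $2\sqrt q$ with probability at least $1-Je^{-q/2}\ge1/2$. On this event $w$ is admissible, provided the constant $c_2$ is small. The target is defined by $f(G(t,z))=c_3t_1$, with $c_3>0$ so small that $f\in\cH^\beta(\cM)$. The constants $c_2,c_3$ do not depend on $c_1$.

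Fix a network $F$ of size at most $K$. Among the first $q$ coordinates it reads a set $I$ with $|I|\le K$. Consider the two inputs
\[
X_j=G(t^j,1),\qquad X_j'=G(t^j+5\eps e_1/c_3,\,1).
\]
Since $\eps/h\to0$, the $j$-th bump equals $1$ at both points. The last $d$ coordinates of $X_j$ and $X_j'$ are equal and deterministic. On $I$, they are Gaussian vectors whose means are at distance at most $(5\eps/c_3)\sqrt{K/q}$, with common covariance
\[
c_2^2h^{2\rho}q^{-1}(\mathrm{Id}-u_Iu_I^\top)\succeq c_2^2h^{2\rho}(2q)^{-1}\mathrm{Id}.
\]
The total variation distance between the laws of $F(X_j)$ and $F(X_j')$ is therefore at most $C\eps\sqrt K/h^\rho\le C\sqrt{c_1}\le1/2$.

The two target values differ by $5\eps$. So the probabilities that $F$ is within $2\eps$ of the target at $X_j$ and at $X_j'$ sum to at most $3/2$, and both events occur together with probability at most $3/4$. By independence over $j$, the network $F$ is within $2\eps$ at all $2J$ inputs with probability at most $(3/4)^J$.

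By Lemma~\ref{lem:cover}, the networks of size at most $K$ with parameters in $[-\kappa,\kappa]$ have an $\eps$-net on $[-B,B]^D$ of log-cardinality at most $CK(K+\log(D/\eps))$. For small $\eps$ this is at most $2Cc_1^2h^{-d}$. Choose $c_1$ small, and then $\eps$ small. By a union bound, the probability that some member of the net is within $2\eps$ at all $2J$ inputs is less than $1/2$. Hence there is an admissible $w$ for which no member is. On the corresponding manifold, no network of size at most $K$ with parameters in $[-\kappa,\kappa]$ approximates $f$ within $\eps$.\qed

\end{document}
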